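# D2D Coded Caching with Uncoded Placement: The Exact One-shot Average Load for Small Caches and Large Libraries, and Asymptotic Results for Arbitrary Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the device-to-device (D2D) caching network with $N$ files, $K$ users and uncoded caches of size $M$. Yapar, Wan, Schaefer and Caire stated a formula for its optimal load under one-shot delivery. We give a one-shot scheme whose load never exceeds this formula. Its average load under uniform demands is smaller by a constant fraction when $K$ and $N$ grow proportionally and $t=KM/N>1$ is fixed. For $t\le2$ and $N\ge2K$, we prove that this average load is exactly optimal among all uncoded placements and one-shot deliveries. For $t\le2$ and the Maddah-Ali–Niesen placement, the scheme is an optimal one-shot delivery for every $N$, $K$ and demand.

We then drop the one-shot constraint. For every fixed $N$ and $t$, we determine the optimal average load up to $o(1/K)$ as $K\to\infty$. For $K\ge2N$ and every cache size, we determine the optimal worst-case load up to a relative error of $2/K+(N/K)^3$.

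## I. Introduction

Caching moves traffic away from the hours in which a network is busy. In the *placement phase*, users store parts of a library before their requests are known. In the *delivery phase*, coded transmissions exploit the stored data to serve several users at once.

Maddah-Ali and Niesen (MAN) [1] introduced this model for a server that broadcasts over a shared link. Under uncoded placement, its optimal load was found in [2] for $N\ge K$ and in [3] in general. Ji, Caire and Molisch [4] proposed the D2D version, where the users produce all transmissions from their own caches.

Yapar, Wan, Schaefer and Caire [5] combined the schemes of [3] and [4]. Their main theorem states that the resulting load, which we denote by $R_{\rm Y}$, is optimal under uncoded placement and *one-shot* delivery, in which each bit is decoded from a single sender. For arbitrary delivery and uncoded placement, they bound the gap by the factor $(t+1)/t\le2$. Related work treats unequal caches [6], coded placement for three users [7], and subpacketization [8].

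The scheme of [5] splits every sub-file equally among the users who cache it. When some files are requested more often than others, this can be wasteful, and $R_{\rm Y}$ is in general not the one-shot optimum (see Remark 1). We ask what the optimum is when the library may contain any number of files.

### A. Our Contributions

All results assume uncoded placement, and averages refer to uniform demands.

1. We give a one-shot scheme for all parameters. For fixed $t>1$ and $K/N\to\lambda\in(0,\infty)$, it lowers the average load of [5] by an amount linear in $K$.
2. For $t\le2$ we prove a matching one-shot converse. It holds for every demand under the MAN placement, and for the average load over all placements when $N\ge2K$.
3. We prove a converse for arbitrary, possibly nonlinear, delivery. For $K\ge2N$ it shows that the worst-case load of [5] can be lowered by at most a fraction $2/K+(N/K)^3$. For fixed $N$ and $t$, a second scheme meets this converse in average load up to $o(1/K)$.

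Section II gives the model and Section III the results. The two schemes are described in Sections IV and V, and Section VI gives numerical values. The converse proofs are in the appendices.

## II. Problem Setting and Related Background

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The symbol $|\cdot|$ denotes cardinality or length in bits, and $\oplus$ denotes XOR. We abbreviate $V\setminus\{i\}$ to $V\setminus i$, and put $\binom ab=0$ for $b>a$.

### B. D2D Caching Problem Setting

There are $K\ge3$ users and $N\ge2$ independent files $W_1,\dots,W_N$, each consisting of $F$ independent uniform bits. User $k$ stores a set $Z_k$ of at most $MF$ library bits, and every bit is stored somewhere. Thus $t=KM/N\in[1,K]$. The sub-file $W_{g,V}$ consists of the bits of $W_g$ stored exactly by the users in $V$.

The request vector $\boldsymbol d\in[N]^K$ is known to all users. The *group* of file $g$ is $G_g=\{k:d_k=g\}$, and $n_g=|G_g|$. Once $\boldsymbol d$ is fixed, the indices $g,h,l$ range over the requested files. The *type* of a set $T$ of users is the vector $(|T\cap G_g|)_g$.

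User $i$ broadcasts a function $X_i$ of $Z_i$. Each user $k$ must recover $W_{d_k}$ from $Z_k$ and $X=(X_1,\dots,X_K)$. The load is $R(\boldsymbol d)=\sum_i|X_i|/F$.

**Definition 1 (One-shot delivery [5]).** A delivery is one-shot if every bit that a user $k$ needs is a function of $(X_i,Z_k)$ for some $i$, which may depend on $k$ and on the bit.

Let $R^*_{\rm ave}$ and $R^*_{\rm worst}$ be the infima of the average and worst-case loads over $F$, placements and deliveries. Let $R^*_{\rm ave,o}$ be the infimum of the average load under one-shot delivery. In constructions, $F$ is large enough for all the required splittings.

A placement is *symmetric* with profile $(x_s)_{s\in[K]}$ if $|W_{g,V}|=x_{|V|}F/\binom K{|V|}$ for all $g$ and $V$. Its profile satisfies
$$\sum_sx_s=1,\qquad \sum_s s\,x_s\le t. \tag{1}$$

In converse proofs we may assume a symmetric placement, by the usual argument [9]. Cut the files into $K!\,N!$ segments and run a given scheme on each segment with a different relabelling of users and files. This preserves the one-shot property and increases neither the average nor the worst-case load.

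### C. Main Background Results

The MAN placement is the symmetric placement with $x_t=1$. For non-integer $t$ it shares the memory between the two neighbouring integers.

Define $w_j(s)=\binom{K-s}{j}/\binom{K-1}{j}$ for integers $s\in[K]$, and interpolate linearly in $s$. This function is convex and nonincreasing in $s$, and nonincreasing in $j$. Let $m_i$ be the number of distinct files requested by the users other than $i$. The load achieved in [5] is
$$R_{\rm Y}(\boldsymbol d,t)=\frac1K\sum_{i=1}^K\sum_{j=1}^{m_i}w_j(t). \tag{2}$$
For integer $t$, this equals $\big[\binom{K-1}{t}-\frac1K\sum_i\binom{K-1-m_i}{t}\big]/\binom{K-1}{t-1}$.

We write $R_{\rm Y,ave}$ and $R_{\rm Y,worst}$ for the mean and the maximum of (2) over $\boldsymbol d$. If $K\ge2N$, then $R_{\rm Y,worst}=\sum_{j=1}^Nw_j(t)$.

**Lemma 1 ([3, Lemma 1]).** Consider a set of users, with one *leader* chosen in each of its groups. Let $B_{g,U}$ be binary blocks of equal length, and let $Y_A=\bigoplus_{k\in A}B_{d_k,A\setminus k}$. If $A$ contains no leader, then $Y_A=\bigoplus_{A'}Y_{A'}$. Here $A'$ ranges over the sets obtained from $A$ by choosing one or more groups and replacing one member of each by its leader.

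Every $A'$ in this lemma contains a leader and has the same type as $A$.

## III. Main Results

For $A\subseteq U\subseteq[K]$, define
$$\omega(A,U)=1-\prod_{g:\,A\cap G_g\ne\emptyset}\Big(1-\frac{|A\cap G_g|}{|U\cap G_g|}\Big).$$
Fix one leader in each nonempty $U\cap G_g$. Among the subsets of $U$ with the type of $A$, the fraction that contain a leader is $\omega(A,U)$.

A partition $\mathcal P$ of a set $T$ of users is *admissible* if it has at least two parts and does not separate users with the same request. For $|T|=t+1$, put
$$c_0(T)=\frac1t\sum_{i\in T}\omega(T\setminus i,[K]\setminus i),\qquad c_{\mathcal P}(T)=\frac1{|\mathcal P|-1}\sum_{B\in\mathcal P}\omega(T\setminus B,[K]).$$

**Theorem 1 (Achievable load).** For every $\boldsymbol d$ and every integer $t\in[K-1]$, the MAN placement admits a one-shot delivery of load
$$\binom Kt^{-1}\sum_{|T|=t+1}\min\Big\{c_0(T),\ \min_{\mathcal P\text{ admissible}}c_{\mathcal P}(T)\Big\}\ \le\ R_{\rm Y}(\boldsymbol d,t). \tag{3}$$

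**Corollary 1.** Fix an integer $t\ge2$, and let $K\to\infty$ with $K/N\to\lambda\in(0,\infty)$. Then
$$\liminf\frac{R_{\rm Y,ave}-R^*_{\rm ave,o}}{K}\ \ge\ \frac{\lambda^te^{-\lambda(t+1)}}{t\,(t+1)!}.$$

Since $R_{\rm Y,ave}\le K$, the saving is a constant fraction of the load. By memory sharing, a constant fraction is saved for every fixed real $t>1$.

For small caches the scheme is exactly optimal. Define
$$\Delta(\boldsymbol d)=\sum_{g:\,n_g\ge2}\ \sum_h(n_h-n_g)^+\ +\ \sum_g\sum_{\{h,l\}}(n_g-n_h-n_l)^+,$$
where $\{h,l\}$ ranges over unordered pairs of distinct requested files.

**Theorem 2 (Exact one-shot load).** Let $1\le t\le2$.

(a) For every $N$, $K$ and $\boldsymbol d$, the minimum one-shot load under the MAN placement is
$$R_{\rm Y}(\boldsymbol d,t)-\frac{(t-1)\,\Delta(\boldsymbol d)}{K(K-1)}. \tag{4}$$

(b) If $N\ge2K$, the MAN placement minimizes the average one-shot load among all uncoded placements, and
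$$R^*_{\rm ave,o}=R_{\rm Y,ave}-\frac{(t-1)\,\mathbb E[\Delta(\boldsymbol d)]}{K(K-1)}. \tag{5}$$

The correction in (5) is positive whenever $K\ge5$ and $t>1$, as the group sizes $(K-2,2)$ show.

**Corollary 2.** Let $1\le t\le2$, $K\ge2N$ and $r=K\bmod N$. Under the MAN placement, the minimum worst-case one-shot load is
$$R_{\rm Y,worst}-\frac{(t-1)\,r(N-r)}{K(K-1)}.$$

The remaining results place no restriction on the delivery.

**Theorem 3 (Worst-case load).** For $K\ge2N$ and every $t\in[1,K]$,
$$\Big(1-\frac2K-\frac{N^3}{K^3}\Big)R_{\rm Y,worst}\ \le\ R^*_{\rm worst}\ \le\ R_{\rm Y,worst}.$$
If $N$ divides $K$, the term $N^3/K^3$ can be omitted.

**Theorem 4 (Average load with many users).** Fix $N\ge2$ and $t\ge1$. As $K\to\infty$,
$$R^*_{\rm ave}=N-\frac{\gamma(t)}K+o\Big(\frac1K\Big).$$
For integer $t$,
$$\gamma(t)=\frac{(t-1)N(N+1)}2+\frac N2\big(1-N^{1-t}\big), \tag{6}$$
and $\gamma$ is linear between consecutive integers.

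In the same limit, (2) yields only the first term of (6).

**Remark 1.** These results contradict the optimality claims in Theorem 2 and Corollary 2 of [5]. The step that fails is Lemma 3 of [5], which asserts that the coefficient $a^{k,i}_V$ does not depend on the sender $i\in V$. Take $\boldsymbol d=(1,1,2,2)$, $k=2$ and $V=\{1,3\}$.

- For $i=3$, the contributing permutations are the three in which user 2 precedes user 1.
- For $i=1$, four permutations contribute: $(2,3,4)$, $(2,4,3)$, $(4,2,3)$ and $(4,3,2)$. In the last one, user 3 is pruned.

The achievability and order-optimality results of [5] do not use this lemma.

## IV. A One-shot Scheme Based on Partitions

### 1) Placement phase

We use the MAN placement with integer $t$. Lengths in this section are measured in sub-files.

### 2) Delivery phase

The sub-file $W_{g,V}$ is needed by the users $k\in G_g\setminus V$. The type of $V\cup\{k\}$ is the same for all of them. Hence the types of $(t+1)$-sets partition the needed sub-files. We serve each type by the cheapest of the following options.

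*Equal splitting.* This is the rule of [5]. Split $W_{g,V}$ into $t$ equal pieces $W^i_{g,V}$, $i\in V$. Each user $i$ chooses leaders among $[K]\setminus i$. For each $T\ni i$ of the given type such that $T\setminus i$ contains one of these leaders, user $i$ sends
$$\bigoplus_{k\in T\setminus i}W^i_{d_k,T\setminus k}.$$
By Lemma 1, the omitted sums can be computed from sums of the same type and the same sender. Each user $k\in T\setminus i$ then cancels all terms but its own. The total length is $\sum_Tc_0(T)$, summed over the sets of this type. Using this option for all types gives (2).

*Splitting along a partition.* Fix a partition $\mathcal P$ of the files that occur in the type, with at least two parts. It induces an admissible partition of each $T$ of that type. For $B\in\mathcal P$, let $T_B$ be the set of members of $T$ who request a file in $B$. Fix one leader in each group.

Split $W_{g,V}$ into $|\mathcal P|-1$ equal pieces $W^B_{g,V}$, one for each part $B$ not containing $g$. Whenever $T\setminus T_B$ contains a leader, the user of smallest index in $T_B$ sends
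$$\bigoplus_{k\in T\setminus T_B}W^B_{d_k,T\setminus k}.$$
This user caches every term.

For fixed $B$ and $T_B$, apply Lemma 1 to the sets $A=T\setminus T_B$. It shows that the omitted sums can be computed from the transmissions of the same sender. So every user obtains each piece it needs from a single sender. The total length is $\sum_Tc_{\mathcal P}(T)$.

Both $c_0$ and $\min_{\mathcal P}c_{\mathcal P}$ depend only on the type. This proves Theorem 1. ∎

*Example.* Let $K=5$, $t=2$ and $\boldsymbol d=(1,1,1,2,3)$, and consider the sets $\{i,4,5\}$ with $i\in[3]$. Equal splitting uses nine transmissions of half a sub-file for these sets.

Instead, user 4 can send $W_{1,\{4,5\}}$ once, and each $i\in[3]$ can send $W_{2,\{i,5\}}\oplus W_{3,\{i,4\}}$. This costs four sub-files. With the other types unchanged, the load drops from $28/20$ to $27/20$.

### 3) Proof of Corollary 1

Suppose $T$ consists of $t$ users who are alone in their groups and one user from a group of size $t+1$. Then $c_0(T)=1+1/t$. Separating the last user from the others gives $c_{\mathcal P}(T)=1+1/(t+1)$, which saves $1/(t(t+1))$.

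By the Poisson limit of the multinomial distribution, a fixed $T$ has this form with probability tending to $(t+1)e^{-\lambda(t+1)}\lambda^t/t!$. Multiplying by the saving and by $\binom K{t+1}/\binom Kt=(K-t)/(t+1)$ gives the claim. ∎

### 4) Achievability in Theorem 2

Let $t=2$. For distinct $g,h,l$, put
$$C_{gh}=\binom{n_g}2+(n_g-1)n_h,\qquad E_{ghl}=n_gn_h+n_gn_l+n_hn_l.$$
Multiplying $c_0$ and $c_{\mathcal P}$ by the number of sets of each type gives the following lengths.

| Requests in $T$ | Equal splitting | Partition separating $g$ from the rest |
|---|---|---|
| $g,g,g$ | $n_g(n_g-2)/2$ | not available |
| $g,g,h$ | $C_{gh}+(n_h-n_g)/2$ | $C_{gh}$ |
| $g,h,l$ | $E_{ghl}-(n_g+n_h+n_l)/2$ | $E_{ghl}-n_g$ |

In the last row, at most one of the three choices of $g$ improves on equal splitting. The total saving is therefore $\Delta(\boldsymbol d)/2$ sub-files, each of $F/\binom K2$ bits. This gives (4) at $t=2$. Memory sharing with the load $R_{\rm Y}(\boldsymbol d,1)$ gives (4) for $1\le t\le2$.

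## V. A Scheme That Combines Different Senders

We now prove the achievability part of Theorem 4. The first step makes certain pieces known to a whole group, in the spirit of the two-stage delivery of [10]. The second step links two senders through a shared bit, as the tree codes of multi-sender index coding do [11].

Call $\boldsymbol d$ *typical* if $|n_g-K/N|\le K^{2/3}$ for all $g\in[N]$. By Hoeffding's inequality, the other demands have probability $o(1/K)$. For those demands, and for $t=1$, we send the whole library, at load $N$. By memory sharing, it remains to treat typical demands and integer $t\ge2$.

### 1) Placement and splitting

Use the MAN placement. Set aside a fraction $\varepsilon=1/\lceil\sqrt K\rceil$ of each sub-file $W_{h,V}$, and divide it equally among the pairs of users in $V$. Each pair of users thus obtains $\varepsilon F/\binom K2$ *link bits* of every file, cached by both users.

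Split the rest of $W_{h,V}$ into equal pieces $W^i_{h,V}$, $i\in S(h,V)$, where
$$S(h,V)=\begin{cases}V\setminus G_h,&V\not\subseteq G_h,\\ V,&V\subseteq G_h.\end{cases}$$

### 2) First delivery step

Each sender $i$ chooses a leader $\ell_g\in G_g\setminus i$ in every group. It treats its pieces $W^i_{h,V}$ according to the number of its leaders in $V$.

- If $V$ contains at least two leaders, the piece is sent uncoded.
- If $V$ contains exactly one leader $\ell_g$, the piece is withheld. We call it an *$(h,g)$-packet*.
- If $V$ contains no leader, user $i$ sends
$$Y^i_{h,V}=W^i_{h,V}\oplus\bigoplus_{j\in V\setminus i}W^i_{h,(V\setminus j)\cup\{\ell_{d_j}\}}. \tag{7}$$

The index sets in (7) all contain $i$ and have the same type. So the pieces exist and have equal length. All terms after the first are packets.

Every user $k\in G_g$ can now compute every $(h,g)$-packet $W^i_{h,V}$. This is clear if $k\in V$. Otherwise $V'=(V\setminus\ell_g)\cup\{k\}$ contains no leader. The packet is a term of $Y^i_{h,V'}$, and user $k$ caches all the other terms.

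In particular, the $(h,h)$-packets need not be sent. By (7), the users in $G_h$ can recover $W_h$ once they have its link bits and the $(h,g)$-packets for all $g\ne h$.

To count the packets, choose a uniform $t$-set $V$ and then a uniform $i\in S(h,V)$. Condition on $i$ and on the type of $V$. The probability that $\ell_g$ is the only leader in $V$ is
$$|(V\setminus i)\cap G_g|\,\frac NK\,(1+o(1)).$$
The requests of the members of $V$ are asymptotically independent and uniform, and $i\in G_h$ exactly when $V\subseteq G_h$. Hence the $(h,g)$-packets have total length $(\mu_{hg}+o(1))NF/K$, where
$$\mu_{hh}=\mu:=\frac tN-N^{-t},\qquad \mu_{hg}=\frac{t-1-\mu}{N-1}>0\quad(g\ne h).$$

### 3) Second delivery step

Fix an unordered pair $\{g,h\}$. Let sender $i$ hold $p_i$ bits of $(h,g)$-packets and $q_i$ bits of $(g,h)$-packets. Both numbers are $O(F/K^2)$, because the packets of each kind are cached by $i$ and by one specified leader.

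For every $i$ and $i'$, match
$$\frac{p_i\,q_{i'}}{\max\{\sum_jp_j,\ \sum_jq_j\}}=O(F/K^3)$$
bits of the first kind at $i$ with equally many bits of the second kind at $i'$. In total, $\min\{\sum_jp_j,\sum_jq_j\}$ disjoint pairs are formed.

Let $(P,Q)$ be a matched pair. If $i=i'$, this user sends $P\oplus Q$. Otherwise take an unused link bit $L$ of $W_h$ that belongs to $\{i,i'\}$. User $i$ sends $P\oplus L$, and user $i'$ sends $Q\oplus L$. For large $K$ there are enough link bits, since $\varepsilon K\to\infty$.

The users in $G_g$ know $P$, so they recover $Q$. The users in $G_h$ know $Q$, so they recover $P$, and also $L$ if it was used. Unmatched packet bits and unused link bits are sent uncoded.

Compared with sending the whole library, we save the $(h,h)$-packets and one bit per matched pair. The load is therefore
$$N-\frac NK\Big(N\mu+\binom N2\frac{t-1-\mu}{N-1}\Big)+o\Big(\frac1K\Big)=N-\frac{\gamma(t)}K+o\Big(\frac1K\Big).\qquad∎$$

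## VI. Numerical Evaluations

For $K=5$, we have $\Delta(\boldsymbol d)=1$ if some group has size three, and $\Delta(\boldsymbol d)=0$ otherwise. For $N\ge10$ and $M=2N/5$, Theorem 2 therefore gives
$$R^*_{\rm ave,o}=R_{\rm Y,ave}-\frac{(N-1)^2}{2N^4}.$$

For large systems with $t=2$, formula (4) can be evaluated with Poisson group sizes. At $N=2K$, the average load drops from about $0.4773K$ to about $0.4709K$, which is the one-shot optimum. At $N=K$, it drops from about $0.4323K$ to about $0.4236K$.

For $N=3$ and $t=2$, Theorem 4 gives $R^*_{\rm ave}=3-7/K+o(1/K)$, whereas $R_{\rm Y,ave}=3-6/K+o(1/K)$.

## VII. Conclusions

Under uncoded placement, we determined the optimal average one-shot load for $M\le2N/K$ and $N\ge2K$. For arbitrary delivery, we found the $1/K$ term of the optimal average load for every fixed $N$ and $t$. For $K\ge2N$, we also determined the worst-case load up to a relative error of $2/K+(N/K)^3$.

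We have not shown that (3) is optimal for $t>2$, nor that the MAN placement is optimal in Theorem 2 when $N<2K$. The exact trade-off for all parameters remains open in both delivery models.

## Appendix A: Converse Bound for One-shot Delivery

We use the acyclic index coding bound [12], as in [2] and [5]. Weighted averages of such bounds appear in [6]. The new ingredient is a distribution on the orders of the groups that depends on the size of the sender's group.

### A. A bound for one request vector

A *list* for sender $i$ is an ordered selection of one user from each nonempty set $G_g\setminus i$. Give each sender a random list. For $i\in V$ and $k\notin V$, let $p_i(k,V)$ be the probability that $k$ is in the list of $i$ and no member of $V$ precedes it there.

**Lemma 2.** Under a symmetric placement, every one-shot delivery satisfies $R(\boldsymbol d)\ge\sum_sx_s\rho_s(\boldsymbol d)$, where
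$$\rho_s(\boldsymbol d)=\binom Ks^{-1}\sum_{|V|=s}\ \sum_{k\notin V}\ \min_{i\in V}p_i(k,V).$$

*Proof.* For each user $k$ and each bit it needs, designate one sender $i$ from which $k$ decodes that bit. This sender caches the bit, since otherwise the bit would be independent of $(X_i,Z_k)$.

Fix $i$ and a list $k_1,k_2,\dots$. Let $D_j$ be the set of bits needed by $k_j$ whose designated sender is $i$ and which none of $k_1,\dots,k_{j-1}$ caches. These sets lie in different files, so they are disjoint.

Give a decoder $X_i$ and all library bits outside $\bigcup_jD_j$. Once it knows $D_1,\dots,D_{j-1}$, it knows $Z_{k_j}$ and can recover $D_j$. Hence $|X_i|\ge\sum_j|D_j|$.

Now average over the lists and sum over $i$. A bit of $W_{d_k,V}$ needed by $k$ contributes $p_i(k,V)$ for its designated sender $i\in V$. This is at least the minimum over $i\in V$. ∎

### B. Choice of the lists

Let $i\in G_a$. Draw the following independently:

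- a uniform member of each nonempty $G_g\setminus i$;
- a fair coin;
- a number $\theta$, uniform on $(0,n_a)$;
- a uniform order of the groups, used to break ties.

The *level* of a group $h\ne a$ is $\lceil(n_h-\theta)/n_a\rceil$. On heads, order the groups other than $a$ by decreasing size. On tails, order them by decreasing level, and by increasing size within each level. In both cases the groups with $n_h>\theta$ come first. If $n_a\ge2$, insert group $a$ directly after them. The list consists of the selected users in this order.

Write $\Pr_a(l\prec h)$ for the probability that group $l$ precedes group $h$. Two groups other than $a$ have different levels with probability $\min\{1,|n_l-n_h|/n_a\}$. Thus, for distinct $a,h,l$,
$$n_a\Pr\nolimits_a(l\prec h)=\min\Big\{n_a,\ \frac{(n_a+n_l-n_h)^+}2\Big\}. \tag{8}$$
If $n_a\ge2$, we also have
$$\Pr\nolimits_a(h\prec a)=\min\{1,\ n_h/n_a\}. \tag{9}$$

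### C. Proof of Theorem 2(a)

We have $\sum_{k\ne i}p_i(k,\{i\})=m_i$, so $\rho_1(\boldsymbol d)=R_{\rm Y}(\boldsymbol d,1)$. To evaluate $\binom K2\rho_2(\boldsymbol d)$, we sort the pairs $(k,V)$ by the requests in $V\cup\{k\}$.

*Requests $g,g,g$.* Here $p_i(k,V)=1/(n_g-1)$ for both $i\in V$. There are $\binom{n_g}2(n_g-2)$ pairs, and they contribute $n_g(n_g-2)/2$.

*Requests $g,g,h$.* By (9), the pairs with $k\in G_h$ and $V\subseteq G_g$ contribute
$$\binom{n_g}2\Big(1-\frac{\Pr_g(g\prec h)}{n_g-1}\Big)=\binom{n_g}2-\frac{(n_g-n_h)^+}2.$$
The other pairs have $k\in G_g$ and $V=\{i,j\}$, with $i\in G_g$ and $j\in G_h$. For them $p_j(k,V)=1/n_g$, while (9) gives
$$p_i(k,V)=\frac1{n_g-1}\Big(1-\frac{\Pr_g(h\prec g)}{n_h}\Big)\ge\frac1{n_g}.$$
These pairs therefore contribute $(n_g-1)n_h$. The total for this type is $C_{gh}-(n_g-n_h)^+/2$.

*Requests $g,h,l$.* Let $k\in G_h$ and $V=\{i,j\}$, with $i\in G_g$ and $j\in G_l$. Put $b_h=(n_g+n_l-n_h)^+/2$. By (8),
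$$n_gn_hn_l\,p_i(k,V)=n_gn_l-\min\{n_g,b_h\},\qquad n_gn_hn_l\,p_j(k,V)=n_gn_l-\min\{n_l,b_h\}.$$
Since $b_h\le\max\{n_g,n_l\}$, the smaller value is $n_gn_l-b_h$. Adding the three choices for the group of $k$ gives
$$E_{ghl}-(b_g+b_h+b_l)=E_{ghl}-\max\Big\{\frac{n_g+n_h+n_l}2,\ n_g,\ n_h,\ n_l\Big\}.$$

For each type, the contribution equals the smallest length available in the table of Section IV. So $\rho_2(\boldsymbol d)$ equals (4) at $t=2$. Lemma 2 with $x_1=2-t$ and $x_2=t-1$ proves part (a). ∎

### D. Proof of Theorem 2(b)

Put $\bar\rho_s=\mathbb E[\rho_s(\boldsymbol d)]$ and $L(s)=\bar\rho_1-(s-1)(\bar\rho_1-\bar\rho_2)$. We show that $L$ is decreasing and that $\bar\rho_s\ge L(s)$ for all $s$. Lemma 2 and (1) then give $R^*_{\rm ave,o}\ge L(t)$, which is the right side of (5).

We have $\bar\rho_1=\mathbb E[m_1]$ and $w_j(2)=1-j/(K-1)$. Since $\rho_2(\boldsymbol d)\le R_{\rm Y}(\boldsymbol d,2)$, Jensen's inequality gives
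$$\bar\rho_1-\bar\rho_2\ge\frac{\mathbb E[m_1(m_1+1)]}{2(K-1)}\ge\frac{\eta\,\bar\rho_1}2,\qquad \eta:=\frac{\bar\rho_1+1}{K-1}.$$
Counting pairs of users with equal requests gives $\bar\rho_1\ge K-1-\binom{K-1}2/N$. As $N\ge2K$, it follows that
$$\eta\ge\frac34+\frac1{2K}+\frac1{K-1}.$$
Hence $L$ is decreasing, $L(s)\le0$ for $s\ge4$, and
$$L(3)\le\frac{\bar\rho_1}4\Big(1-\frac2K-\frac4{K-1}\Big). \tag{10}$$
Only $s=3$ remains. The right side of (10) is negative for $K=3$, so assume $K\ge4$.

Fix a 3-set $V$ and a user $k\notin V$. By symmetry, $\bar\rho_3=(K-3)\,\mathbb E[\min_{i\in V}p_i(k,V)]$. Let $\mathcal E$ be the event that these four users request four different files. Then $\Pr(\mathcal E)\ge1-6/N\ge1-3/K$.

We claim that on $\mathcal E$, $p_i(k,V)\ge1/(4n_{d_k})$ for every $i\in V$. User $k$ is selected with probability $1/n_{d_k}$, independently of all other choices. Write $V\setminus i=\{j,j'\}$. There are three cases.

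- Neither $j$ nor $j'$ is alone in its group. Then both are absent from the list with probability at least $1/4$.
- Exactly one of them, say $j$, is alone. By (8), the group of $k$ precedes that of $j$ with probability at least $1/2$. Independently, $j'$ is absent with probability at least $1/2$.
- Both are alone. If $n_{d_k}=1$, the group of $k$ precedes both with probability $1/3$. Otherwise it does so whenever the coin shows heads.

This proves the claim.

Given $\mathcal E$, the size $n_{d_k}$ is distributed as $1+\mathrm{Bin}(K-4,1/N)$. Therefore
$$\mathbb E\Big[\frac1{n_{d_k}}\,\Big|\,\mathcal E\Big]\ge\mathbb E\Big[\frac1{1+\mathrm{Bin}(K-2,1/N)}\Big]=\frac{\bar\rho_1}{K-1},$$
where the equality follows from $m_1=\sum_{k'\ne1}1/|G_{d_{k'}}\setminus1|$. Combining these bounds with (10),
$$\bar\rho_3\ge\frac{\bar\rho_1}4\cdot\frac{K-3}{K-1}\Big(1-\frac3K\Big)\ge\frac{\bar\rho_1}4\Big(1-\frac2{K-1}-\frac3K\Big)\ge L(3).\qquad∎$$

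## Appendix B: The Worst-Case Demand in Corollary 2

Call a demand *balanced* if all $N$ files are requested and the group sizes differ by at most one. Since $K\ge2N$, such a demand maximizes (4) at $t=1$ and has $\Delta=r(N-r)$. By linearity in $t$, it suffices to show that it also maximizes (4) at $t=2$.

We may assume that all files are requested. Indeed, two parts of one group can always be served as if they requested different files.

A user who is alone in its group has $m_i=N-1$. This lowers (2) by $(K-N-1)/(K(K-1))$. Since $K-N=\sum_h(n_h-1)$, the value of (4) at $t=2$ is at most $R_{\rm Y,worst}-\Psi/(K(K-1))$, where
$$\Psi=\sum_{\{g,h\}}|n_g-n_h|-|\{g:n_g=1\}|.$$

If the demand is not balanced, move one user from a largest group to a smallest one. The sum in $\Psi$ drops by at least two, and the count drops by at most one. So $\Psi$ is smallest at balanced demands, where it equals $r(N-r)$. ∎

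## Appendix C: Converse Bound for Arbitrary Delivery

### A. A bound for one request vector

We reveal one cache per group, as in [3]. Before revealing a cache, we split off the entropy of its owner's transmission, as in the distributed computing converse of [13]. Independent random times make the two arguments compatible when requests repeat.

Fix a symmetric placement and a demand with $m$ groups, the largest of size $n\ge2$. Define
$$\phi_j=\sum_sx_s\frac{\binom{K-s}j}{\binom Kj},\qquad O_g=\sum_sx_s\frac{\binom{n_g-1}s}{\binom Ks},\qquad \Omega=\sum_gn_gO_g.$$
Thus $\phi_j$ is the fraction of a file cached by none of $j$ given users. Likewise, $O_g$ is the fraction cached only within $G_g\setminus k$, for any fixed $k\in G_g$.

For $0\le u\le1/n$, let $J(u)$ be a sum of independent Bernoulli variables with means $n_gu$. Put
$$b(u)=\mathbb E\sum_{j=J(u)+1}^m\phi_j.$$

**Lemma 3.** Every delivery satisfies
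$$R(\boldsymbol d)\ge\sum_{j=1}^m\phi_j+\int_0^{1/n}\frac{b(u)+u\,\Omega}{(1-u)^2}\,du. \tag{11}$$

*Proof.* Independently for each group, choose a uniform leader $\ell_g\in G_g$ and a time $\theta_g$ uniform on $[0,1/n_g]$. Entropies are computed for fixed choices and then averaged.

Let $P(u)$ be the set of bits in $Z_{\ell_g}\cup W_g$, over all $g$ with $\theta_g\le u$. Let $P^g(u)$ be defined in the same way, but ignoring group $g$. Put
$$f(u)=\frac1F\,\mathbb E\,H(X\mid P(u)),\qquad a(u)=\frac1F\sum_i\mathbb E\,H(X_i\mid P^{d_i}(u)),\qquad y(u)=\int_u^{1/n}a(v)\,dv.$$
These are polynomials on $[0,1/n]$.

*Step 1.* Suppose group $g$ has the $j$-th smallest time. Let $k=\ell_g$ and $P=P^g(\theta_g)$. Since $X_k$ is a function of $Z_k$, and $W_g$ is a function of $(X,Z_k)$,
$$\begin{aligned}H(X\mid P)&\ge H(X_k\mid P)+H(X\mid Z_k,P)\\&=H(X_k\mid P)+\phi_jF+H(X\mid Z_k,W_g,P).\end{aligned}$$
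Apply this successively to the groups with $\theta_g>u$, and take expectations. The terms $\phi_j$ contribute $b(u)$.

For each $k\in G_g$, the event $\{\ell_g=k,\ \theta_g\in dv\}$ has probability $dv$ and is independent of the other groups. Keeping the terms $H(X_k\mid P)$ only for $\theta_g\le1/n$, we obtain
$$f(u)\ge b(u)+y(u). \tag{12}$$

*Step 2.* Form $P^\circ(u)$ from $P(u)$ by deleting the sub-files $W_{g,V}$ with $\theta_g\le u$ and $V\subseteq G_g\setminus\ell_g$. No leader caches these sub-files, so the revealed caches remain in $P^\circ(u)$. The deleted bits can therefore be decoded from $X$ and $P^\circ(u)$. Since $\Pr(\theta_g\le u)=n_gu$,
$$\frac1F\,\mathbb E\,H(X\mid P^\circ(u))=f(u)+u\,\Omega.$$

On the other hand, $H(X\mid P^\circ(u))\le\sum_iH(X_i\mid P^\circ(u))$. Consider the term of a user $i\in G_g$. It vanishes if $\ell_g=i$ and $\theta_g\le u$. This event has probability $u$ and is independent of the choices that define $P^g(u)$.

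In all cases the term is at most $H(X_i\mid P^g(u))$. To see this, note that the library bits are independent, so only the conditioning bits inside $Z_i$ matter. Every bit of $Z_i\cap P^g(u)$ lies in $P^\circ(u)$, because user $i$ does not cache the deleted sub-files of other groups, and those of group $g$ are not in $P^g(u)$. Hence
$$(1-u)\,a(u)\ge f(u)+u\,\Omega. \tag{13}$$

*Step 3.* By (12) and (13),
$$-\frac d{du}\,\frac{y(u)}{1-u}=\frac{(1-u)a(u)-y(u)}{(1-u)^2}\ge\frac{b(u)+u\,\Omega}{(1-u)^2}.$$
Integrate over $[0,1/n]$, using $y(1/n)=0$. Since $R(\boldsymbol d)\ge f(0)\ge b(0)+y(0)$, this proves (11). ∎

### B. Proof of Theorem 3

The upper bound is achieved by equal splitting. For the lower bound, take a balanced demand, so that $m=N$ and $n=\lceil K/N\rceil$. Put $\kappa=K/n$ and $\kappa_j=\min\{j-1,\kappa\}$.

The sequence $\phi_j$ is nonincreasing, so the linear interpolation of $J\mapsto\sum_{j=J+1}^N\phi_j$ is convex. Since $\mathbb E[J(u)]=Ku$, Jensen's inequality gives $b(u)\ge\sum_{j:\,j-1\ge Ku}\phi_j$. Substituting in (11) and dropping $\Omega$,
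$$R(\boldsymbol d)\ge\sum_{j=1}^N\phi_j\,\frac K{K-\kappa_j}.$$

By (1) and the convexity and monotonicity of $w_j$,
$$\phi_j=\Big(1-\frac jK\Big)\sum_sx_sw_j(s)\ge\Big(1-\frac jK\Big)w_j(t).$$
Therefore
$$R(\boldsymbol d)\ge\sum_{j=1}^Nw_j(t)\Big(1-\frac{j-\kappa_j}{K-N}\Big).$$

The sequence $w_j(t)$ is nonincreasing in $j$. The sequence $j-\kappa_j=1+(j-1-\kappa)^+$ is nondecreasing, and its mean over $j\in[N]$ is at most $1+(N-\kappa)^2/(2N)$. Chebyshev's sum inequality and $K-N\ge K/2$ now give
$$R(\boldsymbol d)\ge R_{\rm Y,worst}\Big(1-\frac2K-\frac{(N-\kappa)^2}{NK}\Big).$$
Finally, $N-\kappa=(nN-K)/n\le N^2/K$, and $N-\kappa=0$ if $N$ divides $K$. ∎

### C. Converse in Theorem 4

Let $\boldsymbol d$ be typical, so that $m=N$ and $1/n=(1+o(1))N/K$. All estimates below are uniform over typical demands and over profiles satisfying (1). We bound the three contributions to (11).

First, the union bound gives $\phi_j\ge1-jt/K$. Hence
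$$\sum_{j=1}^N\phi_j\ge N-\frac{tN(N+1)}{2K}.$$

Second, the same bound gives $b(u)\ge(1-Nt/K)(N-Ku)$. Hence
$$\int_0^{1/n}\frac{b(u)}{(1-u)^2}\,du\ge\frac{N^2}{2K}-o\Big(\frac1K\Big).$$

Third, let $e(s)$ be the linear interpolation of $N^{-s}$, which is convex and decreasing. For each fixed $s$, we have $\binom{n_g-1}s/\binom Ks\to N^{-s}$. The indices $s>s_0$ contribute at most $N^{-s_0}$ to $\sum_sx_sN^{-s}$. Consequently,
$$O_g\ge\sum_sx_sN^{-s}-o(1)\ge e(t)-o(1),$$
and
$$\int_0^{1/n}\frac{u\,\Omega}{(1-u)^2}\,du\ge\frac{\Omega}{2n^2}\ge\frac{N^2e(t)}{2K}-o\Big(\frac1K\Big).$$

Adding the three bounds gives
$$R(\boldsymbol d)\ge N-\frac1K\Big(\frac{tN(N+1)}2-\frac{N^2}2\big(1+e(t)\big)\Big)-o\Big(\frac1K\Big)=N-\frac{\gamma(t)}K-o\Big(\frac1K\Big).$$
Typical demands have probability $1-o(1/K)$, so the same bound holds for the average load. ∎
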